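# Posterior computation for arbitrary designs with Dirichlet-Laplace and other global-local shrinkage priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable selection via penalized credible regions starts from the posterior of the full model. Global-local shrinkage priors are thought to make this posterior easier to compute than spike-and-slab priors do, but most of them are not log-concave, and running time guarantees have required special designs. In this paper, we give guarantees for arbitrary fixed designs, on average over responses generated by the model. If the design has a bounded condition number, the posterior under the Dirichlet-Laplace (DL), horseshoe and other standard priors can be sampled in total variation in quasi-polynomial time. For the DL prior, the same holds with any number of predictors and no lower bound on any eigenvalue, provided the signal in each direction is moderate. With a bounded largest eigenvalue and a bounded signal-to-noise ratio, the Bayes prediction risk is attained to any fixed accuracy in polynomial time. For spike-and-slab priors this is believed to be impossible even with Gaussian designs. The proofs use self-decomposability of the prior to show that the posterior mean, as a function of the response, solves a monotone equation.

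## 1 Introduction

Bayesian analysis of a regression with many predictors requires integration in many dimensions. Consider the linear model

$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$

where $X$ is a fixed $n\times p$ matrix with columns $x_1,\dots,x_p$. A spike-and-slab prior leads to a sum over $2^p$ models. Global-local (GL) shrinkage priors (Polson and Scott, 2010) replace the sum by a continuous mixture,

$$\beta_j\mid\xi_j\sim N(0,w_0^2\xi_j),\qquad \xi_1,\dots,\xi_p\ \text{i.i.d.},\tag{2}$$

with a global scale $w_0$. Examples are the Laplace, Student's $t$, normal-gamma (Griffin and Brown, 2010), horseshoe (Carvalho et al., 2010), generalized double Pareto (Armagan et al., 2013), Dirichlet-Laplace (DL; Bhattacharya et al., 2015) and horseshoe+ (Bhadra et al., 2017) priors.

Zhang and Bondell (2018) fit (1) under a GL prior, tune the prior through the induced distribution of $R^2$, and select variables by the penalized credible region method of Bondell and Reich (2012). Their selection step is convex, so the method avoids a combinatorial search provided that the posterior can be computed. This proviso is not a formality. With Gaussian designs, spike-and-slab priors have a *hard phase*, a range of sample sizes and noise levels in which no efficient algorithm is believed to attain the Bayes risk (Krzakala et al., 2012). First order methods provably fail there (Celentano et al., 2020). Continuity of the prior is no remedy, since a mixture of two normals also has a hard phase (Barbier et al., 2012).

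Existing guarantees do not settle the question. Pal and Khare (2014) proved geometric ergodicity of the normal-gamma and DL Gibbs samplers for fixed data, which does not bound the cost as $p$ grows. Yang et al. (2016) and Kumar et al. (2025) treat spike-and-slab priors under conditions that make the support essentially recoverable. Montanari and Wu (2024) sample in polynomial time under a spectral condition, which for random designs asks that $n/p$ be large. Cui et al. (2024) allow $p>n$, but assume an i.i.d. Gaussian design and parameters outside the hard phase.

In this paper, we show that GL priors have a computational advantage that requires neither a random nor a nearly orthogonal design. Its source is a property that all the priors listed after (2) share and spike-and-slab priors lack, namely self-decomposability. We use it to compute marginal likelihoods and posterior draws in quasi-polynomial time, and nearly Bayes-optimal fitted values in polynomial time. To our knowledge, no subexponential bound was previously available for the DL or horseshoe posterior over all designs with a given condition number.

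The remainder of the paper is organized as follows. Section 2 states the computational problem. Section 3 describes the algorithm, and Section 4 gives its guarantees. Section 5 relates them to the prior on $R^2$ and treats unknown hyperparameters. Section 6 discusses limitations. The proofs are in the Appendix.

## 2 Background

Let $\hat\beta$ and $\Sigma$ be the posterior mean and covariance. The penalized credible region method follows the solution path, in $\lambda$, of

$$\min_\beta\ (\beta-\hat\beta)^T\Sigma^{-1}(\beta-\hat\beta)+\lambda\sum_{j=1}^p|\hat\beta_j|^{-2}|\beta_j|.$$

In practice, $\hat\beta$ and $\Sigma$ are sample moments of posterior draws. Our problem is to produce these draws.

Until Section 5, $\sigma$ and the hyperparameters are fixed, so that $\beta_1,\dots,\beta_p$ are i.i.d. Let $f$ be the marginal density of $Y$ and $\pi(\cdot\mid y)$ the posterior. We say that a randomized algorithm *solves the model to accuracy* $\delta\in(0,1/2]$ if, given $y$, it returns a number $\hat f(y)$ and a draw from a distribution $Q(\cdot\mid y)$ such that

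$$E\left|\frac{\hat f(Y)}{f(Y)}-1\right|\le\delta,\qquad E\,\mathrm{TV}\{Q(\cdot\mid Y),\pi(\cdot\mid Y)\}\le\delta.\tag{3}$$

Here TV is total variation distance, and expectations are over $Y\sim f$ and the randomness of the algorithm. There is no averaging over $X$.

Under (3), $m$ independent runs can be coupled with $m$ exact posterior draws so that all agree with probability at least $1-m\delta$. On that event they give the same credible regions and the same selected models.

Cost is the number of exact operations on real numbers: arithmetic, comparisons, $\exp$, $\log$, and normal or uniform draws. We regard one-dimensional information about the prior as given. This consists of values and integrals of its Lévy data ($v$, $k$ and $\rho$ below), probabilities of intervals, and draws restricted to an interval. We do not study rounding errors.

## 3 Posterior Computation with Global-Local Shrinkage Priors

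### 3.1 Motivation

For a single response $y$, the posterior may have many modes. We therefore regard the whole function $y\mapsto\hat\beta(y)$ as the unknown. It satisfies two identities. The first is Tweedie's formula (Efron, 2011),

$$\sigma^2\nabla\log f(y)=X\hat\beta(y)-y.\tag{4}$$

For the second, suppose that $\beta_j$ is the sum of the points of a Poisson process with intensity $k(|u|)/|u|$. Then

$$\hat\beta_j(y)=\int\mathrm{sign}(u)\,k(|u|)\,\frac{f(y-ux_j)}{f(y)}\,du.\tag{5}$$

This is an instance of Mecke's formula, and a multivariate form of the recursion of Panjer (1981).

The ratio in (5) is determined by the score $x_j^T\nabla\log f$ along one line, so (4) and (5) form a closed system. Our main observation concerns the effect of inserting a wrong score in (5). If $k$ is nonincreasing, the error in the score and the resulting error in $\hat\beta_j$ have a nonpositive inner product in $L^2(f)$, for every design. This monotonicity lets us solve the system by iterations normally used for convex problems.

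### 3.2 Self-Decomposable Priors

A symmetric distribution is self-decomposable if and only if its characteristic function has the form

$$Ee^{i\omega\beta_1}=\exp\left\{-\frac{v\omega^2}{2}-2\int_0^\infty(1-\cos\omega x)\frac{k(x)}{x}\,dx\right\},\tag{6}$$

with $v\ge0$ and $k\ge0$ nonincreasing (Sato, 1999, Corollary 15.11). Polson and Scott (2012) used Lévy representations to construct shrinkage priors. What matters here is that $k$ is monotone.

Let $G_a$ denote a gamma variable with shape $a$, with different occurrences independent. Up to constants, the local variances in (2) are as follows.

| Prior | $\xi_j$ |
|---|---|
| Normal-gamma (Laplace when $a=1$) | $G_a$ |
| Student's $t$ | $1/G_a$ |
| Generalized double Pareto | $G_1/G_a^2$ |
| Horseshoe | $G_{1/2}/G_{1/2}$ |
| Horseshoe+ | product of two horseshoe variances |
| Dirichlet-Laplace | $G_1G_a^2$ |

In particular, the DL prior with global scale $w_0$ makes $\beta_j/w_0$ the product of a $\mathrm{Ga}(a,1/2)$ variable and a standard Laplace variable. Zhang and Bondell take $w_0=\sigma$, and other values amount to rescaling the predictors.

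A product of independent gamma variables, each raised to a power of absolute value at least one, is a generalized gamma convolution (Bondesson, 1992, Chapter 5). This classical fact gives the following.

**Proposition 1.** *Every prior in the table satisfies (6) with*

$$k(x)=\int e^{-x/t}\rho(dt)\tag{7}$$

*for a measure $\rho$ on $(0,\infty)$. For the DL prior with $a\le1$, we have $v=0$ and $\int e^{t/(4w_0)}\rho(dt)\le2a$.*

### 3.3 Computation of Posteriors

Take $\sigma=1$. The algorithm has five steps, whose tuning constants are specified in the Appendix.

**(i) Discretize the prior.** For a small mesh $\eta$, replace $\beta_j$ by $\theta_j-\theta_{p+j}$, where

$$\theta_j=\eta\sum_{u\ge1}u\,N_{ju},\qquad N_{ju}\sim\mathrm{Poisson}(k_u/u)\ \text{independently}.$$

The weights $k_1\ge k_2\ge\cdots$ approximate $k(\eta u)$, and only finitely many are nonzero. With $Z=[X,-X]=[z_1,\dots,z_{2p}]$, we call $Y=Z\theta+\varepsilon$ the *lattice model*. In this model, put $\mu_j(y)=E(\theta_j\mid Y=y)$ and $s_j(y)=z_j^T\nabla\log f(y)$. Then

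$$s_j(y)=z_j^T\{Z\mu(y)-y\},\qquad \mu_j(y)=\eta\sum_{u\ge1}k_u\frac{f(y-\eta uz_j)}{f(y)}.\tag{8}$$

The first identity is (4). The second follows from the Poisson identity $E\{N_{ju}F(Y)\}=(k_u/u)EF(Y+\eta uz_j)$.

**(ii) Update along a line.** Fix a column $z=z_j$. Let $m(\cdot)>0$ and $\zeta(\cdot)$ be current guesses for $\mu_j$ and $s_j$, and let $\lambda>0$ be a step size. Call $y$ *central* if $|z^Ty|\le\|z\|^2/(2\eta)$. At a noncentral point, set $m'(y)=1$.

At a central point, list in order all points $y_0,\dots,y_I$ of $y+\eta z\mathbb Z$ in the slab $\{y':|z^Ty'|\le\|z\|^2/\eta\}$, so that $y_i=y_0+i\eta z$. For a positive sequence $q$ and $i\ge1$, define

$$\mathcal M_i(q)=\eta\sum_{u=1}^ik_u\frac{q_{i-u}}{q_i},\qquad \mathcal S_i(q)=\frac1\eta\log\frac{q_i}{q_{i-1}}.$$

Starting from $q_0=1$, solve

$$\mathcal M_i(q)=m(y_i)\exp[\lambda\{\mathcal S_i(q)-\zeta(y_i)\}],\qquad i=1,\dots,I.\tag{9}$$

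Each equation gives $q_i^{1+\lambda/\eta}$ explicitly in terms of earlier values. The output at a central point $y_i$ is $m'(y_i)=\mathcal M_i(q)$. We call this a *line step*. On average, it is as accurate as the update $m\exp\{\lambda(s_j-\zeta)\}$, which would require the true score.

**(iii) Iterate.** Alternate line steps with updates of the score based on the first identity in (8). This amounts to a gradient method in Theorems 1 and 3, and to an exponentiated gradient method (Kivinen and Warmuth, 1997) in Theorem 2. No function is stored. Evaluating an iterate at one point calls the previous iterate at polynomially many points. The computation is thus a tree of small depth, as in correlation decay algorithms (Weitz, 2006).

**(iv) Compute the marginal likelihood.** Integrate the fitted values along a Brownian bridge from $0$ to $y$, using the likelihood formula of Kailath (1969). Approximate posterior means are used in a related way by El Alaoui et al. (2022).

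**(v) Draw the coefficients.** Sample $\beta_1,\dots,\beta_p$ in turn, weighting candidate values by the marginal likelihood of the remaining columns. This is the usual reduction of sampling to counting (Jerrum et al., 1986).

## 4 Theory

Let $\|X\|$ be the operator norm, and let $d_1\ge\cdots\ge d_p$ be the eigenvalues of $X^TX/n$. We use the following conditions on the prior.

- **(A1)** The coefficients are i.i.d. and satisfy (6) with $k$ nonincreasing.
- **(A2)** $E|\beta_1|^r\le w^r$ for some $r\in(0,1]$ and $w>0$.
- **(A3)** $v=0$, (7) holds, and $\int e^{t/w}\rho(dt)\le\alpha$ for some $w>0$ and $\alpha\le3$.

All priors in the table satisfy (A1) and (A2). For the horseshoe, one may take $r=1/2$ and $w$ a multiple of $w_0$. The DL prior with $a\le1$ satisfies (A3) with $w=4w_0$ and $\alpha=2a$. The normal-gamma prior with $a\le1$ also satisfies it, since its $\rho$ is a point mass of size $a$. The prior may depend on $n$ and $p$.

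### 4.1 Bounded Eigenvalues: General Global-Local Priors

**Theorem 1.** *Assume (A1) and (A2), and let $X$ be any matrix of full column rank. Put*

$$\kappa=d_1/d_p,\qquad N=np\kappa(1+w\|X\|/\sigma)/\delta.$$

*The model can be solved to accuracy $\delta$ at cost $\exp(C\kappa\log^2N)$, where $C$ depends only on $r$.*

Zhang and Bondell assume in their asymptotic theory that the eigenvalues are bounded away from zero and infinity. Under that assumption alone, the cost for their DL prior is $(n/\delta)^{O(\log(n/\delta))}$, uniformly in $a\in(0,1]$.

Note that $\kappa$ may be any constant, and that the signal strength enters only through its logarithm. Sparsity, a minimum signal size and concentration of the posterior near one mode are not required.

### 4.2 Arbitrary Designs: The DL Prior

When $p>n$, we have $d_p=0$. The exponential decay of $k$ then supplies the contraction that the design lacks.

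**Theorem 2.** *Assume (A1) and (A3), and let $X$ be any $n\times p$ matrix. Put*

$$\kappa=1+\frac{w^2}{\sigma^2}\Big(\alpha\|X\|^2+\max_j\|x_j\|^2\Big),\qquad N=np\kappa/\delta.$$

*The model can be solved to accuracy $\delta$ at cost $\exp(C\kappa\log^6N)$, where $C$ is an absolute constant.*

For the DL prior, $\alpha w^2\|X\|^2$ has the order of the largest prior variance of $X\beta$ in any direction. The term $w^2\|x_j\|^2$ is the squared size of the contribution of one large coefficient. The cost is quasi-polynomial when both are at most polylogarithmic multiples of $\sigma^2$. Columns may be collinear or repeated, and $p$ may be much larger than $n$.

### 4.3 Bayes Risk in Polynomial Time

A fixed number of iterations suffices for prediction.

**Theorem 3.** *Assume (A1), with $\tau^2=\mathrm{Var}(\beta_1)<\infty$. Let $X$ be any $n\times p$ matrix, and put $N=np(1+\tau\|X\|/\sigma)/\delta$. For every integer $T\ge1$, an estimator $\tilde\beta$ can be computed at cost $N^{CT}$, with $C$ absolute, such that*

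$$E\|X(\tilde\beta-\beta)\|^2\le E\|X(\hat\beta-\beta)\|^2+\frac{p\tau^2\|X\|^2}{T}+\delta\sigma^2.$$

If $p\tau^2\|X\|^2=O(n\sigma^2)$, the excess risk per observation can therefore be made any fixed fraction of $\sigma^2$ in polynomial time. This includes proportional $n$ and $p$ at every fixed signal-to-noise ratio, the regime in which spike-and-slab priors have their hard phase.

## 5 Tuning Hyperparameters

Zhang and Bondell tune the prior through the quantity $R^2$ defined by

$$\frac{R^2}{1-R^2}=\frac{\|X\beta\|^2}{n\sigma^2}.$$

Its prior distribution also controls the cost of computation.

**Corollary 1.** *Let $\|x_j\|^2=n$ for all $j$. Use the DL prior with $a\le1$ and any global scale, and put $\vartheta=E\{R^2/(1-R^2)\}$. Then Theorem 2 holds with*

$$\kappa\le1+\vartheta\,\frac np\Big(4d_1+\frac2a\Big),$$

*and the excess risk per observation in Theorem 3 is at most $\sigma^2(\vartheta d_1/T+\delta/n)$.*

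For $p\ge n$, the smallest possible value of $d_1$ is $p/n$. If $d_1$ has this order and $\vartheta$ is bounded, the cost is quasi-polynomial whenever $pa\ge n/(\log p)^{O(1)}$. Up to logarithms, $pa$ is the number of sizeable coefficients. The range covered thus includes the difficult case in which this number is comparable to the sample size.

Since the algorithm returns marginal likelihoods, hyperparameters can also be given priors.

**Corollary 2.** *Give $\sigma$ and the hyperparameters a joint prior on a finite set. If each conditional model is solved to accuracy $\delta$, the hierarchical model is solved to accuracy $2\delta$, at a constant multiple of the sum of their costs.*

This covers a discrete prior on $a$. An inverse gamma prior on $\sigma^2$, with $w_0$ proportional to $\sigma$, reduces to the same case. Indeed, given the local variances, $(\beta,Y)$ is Gaussian with covariance proportional to $\sigma^2$. Rounding $\log\sigma$ to mesh $\delta/(n+p)$ and discarding tails of probability $\delta$ therefore changes its law by $O(\delta)$ in total variation. The resulting grid has polynomial size, and $\kappa$ and $N$ do not depend on $\sigma$.

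## 6 Discussion

We have shown that posterior computation under the standard GL priors has a monotone structure for every design, although the posterior need not be log-concave. This gives quasi-polynomial algorithms for the draws used by penalized credible regions, and a polynomial-time approximation scheme for the Bayes prediction risk.

The results have three limitations. First, they hold on average over responses from the model, and not for every response or every fixed $\beta$. Second, the algorithm is not practical in its present form, and nothing is proved about the usual Gibbs sampler. Third, when $p>n$, Theorem 2 needs light tails and moderate signals. It does not cover the horseshoe, and its bound is not quasi-polynomial for the very sparse calibration $a\asymp1/p$, $\vartheta\asymp1$. Removing these restrictions on the signal, and achieving (3) in polynomial time, remain open.

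## References

Armagan, A., Dunson, D. B. and Lee, J. (2013). Generalized double Pareto shrinkage. *Statistica Sinica* 23.

Barbier, J., Krzakala, F., Mézard, M. and Zdeborová, L. (2012). Compressed sensing of approximately-sparse signals: phase transitions and optimal reconstruction. arXiv:1207.2079.

Bhadra, A., Datta, J., Polson, N. G. and Willard, B. (2017). The horseshoe+ estimator of ultra-sparse signals. *Bayesian Analysis* 12.

Bhattacharya, A., Pati, D., Pillai, N. S. and Dunson, D. B. (2015). Dirichlet-Laplace priors for optimal shrinkage. *JASA* 110.

Bondell, H. D. and Reich, B. J. (2012). Consistent high-dimensional Bayesian variable selection via penalized credible regions. *JASA* 107.

Bondesson, L. (1992). *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Springer.

Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* 97.

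Celentano, M., Montanari, A. and Wu, Y. (2020). The estimation error of general first order methods. arXiv:2002.12903.

Cui, H., Yu, Z. and Liu, J. (2024). Sampling from the random linear model via stochastic localization up to the AMP threshold. arXiv:2407.10763.

Efron, B. (2011). Tweedie's formula and selection bias. *JASA* 106.

El Alaoui, A., Montanari, A. and Sellke, M. (2022). Sampling from the Sherrington-Kirkpatrick Gibbs measure via algorithmic stochastic localization. *FOCS*.

Griffin, J. E. and Brown, P. J. (2010). Inference with normal-gamma prior distributions in regression problems. *Bayesian Analysis* 5.

Jerrum, M. R., Valiant, L. G. and Vazirani, V. V. (1986). Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science* 43.

Kailath, T. (1969). A general likelihood-ratio formula for random signals in Gaussian noise. *IEEE Transactions on Information Theory* 15.

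Kivinen, J. and Warmuth, M. K. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation* 132.

Krzakala, F., Mézard, M., Sausset, F., Sun, Y. and Zdeborová, L. (2012). Probabilistic reconstruction in compressed sensing: algorithms, phase diagrams, and threshold achieving matrices. arXiv:1206.3953.

Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2025). Spike-and-slab posterior sampling in high dimensions. *COLT*.

Montanari, A. and Wu, Y. (2024). Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv:2406.19550.

Pal, S. and Khare, K. (2014). Geometric ergodicity for Bayesian shrinkage models. *Electronic Journal of Statistics* 8.

Panjer, H. H. (1981). Recursive evaluation of a family of compound distributions. *ASTIN Bulletin* 12.

Polson, N. G. and Scott, J. G. (2010). Shrink globally, act locally: sparse Bayesian regularization and prediction. *Bayesian Statistics* 9.

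Polson, N. G. and Scott, J. G. (2012). Local shrinkage rules, Lévy processes and regularized regression. *JRSS B* 74.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

Weitz, D. (2006). Counting independent sets up to the tree threshold. *STOC*.

Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Annals of Statistics* 44.

Zhang, Y. and Bondell, H. D. (2018). Variable selection via penalized credible regions with Dirichlet-Laplace global-local shrinkage priors. *Bayesian Analysis* 13. arXiv:1602.01160.

## Appendix: Proofs

**Proof of Proposition 1.** By Bondesson's result, the variance $V=w_0^2\xi_1$ has a Laplace transform of the form

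$$Ee^{-uV}=\exp\Big\{-vu-\int\log(1+2ut^2)\rho(dt)\Big\}.$$

Put $u=\omega^2/2$. The identity $\log(1+t^2\omega^2)=2\int_0^\infty(1-\cos\omega x)e^{-x/t}x^{-1}dx$ gives (6) and (7).

For the DL prior, the characteristic function is $E(1+w_0^2G^2\omega^2)^{-1}$ with $G\sim\mathrm{Ga}(a,1/2)$. It is at least a constant times $\omega^{-a}$ for large $\omega$. Hence $v=0$ and, by Fatou's lemma, $\rho(0,\infty)\le a/2$. All cumulants are nonnegative, so each is at most the corresponding moment:

$$2(2m-1)!\int t^{2m}\rho(dt)\le E\beta_1^{2m}\le a\{(2m)!\}^2(2w_0)^{2m}.$$

Thus $\int\cosh\{t/(4w_0)\}\rho(dt)\le a/2+a\sum_{m\ge1}m4^{-m}<a$. Finally, $e^x\le2\cosh x$. ∎

**Conventions.** We rescale so that $\sigma=1$. For Theorems 1 and 3 we also arrange $\|X\|=1$, and for Theorem 2 we arrange $w=1$. Put $S=\max(1,\max_j\|x_j\|)$ and $L=\log N$.

The mesh is $\eta=N^{-C_0}$, where the constant $C_0$ is chosen last. Write $\ell=\log(1/\eta)$. After decreasing $\delta$ by a constant factor, we may assume $\ell\le N$. The symbol $\mathrm{poly}$ denotes a quantity bounded by $N^C$, with $C$ **independent of $C_0$**. Thus $\sqrt\eta\,\mathrm{poly}$ can be made smaller than any prescribed inverse power of $N$. For Theorem 1, constants may depend on $r$.

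For $x\ge0$ and $y>0$, let $K(x,y)=x\log(x/y)-x+y\ge0$. For vectors, $K$ is summed over coordinates. We use repeatedly that

$$K(x,ye^g)-K(x,y)=(y-x)g+y(e^g-1-g).\tag{10}$$

**Lemma 1.** *Let $\delta_1$ be a fixed inverse power of $N$. Under the assumptions of any of the three theorems, there is a nonincreasing function $k^\circ\le\mathrm{poly}$, vanishing on $[M,\infty)$ for some $1\le M\le\mathrm{poly}$, with the following properties. The lattice coefficient $\beta^\circ$ with weights $k_u=k^\circ(\eta u)$ satisfies*

$$|EF(\beta_1)-EF(\beta^\circ)|\le\delta_1+\eta\,\mathrm{poly}$$

*whenever $|F^{(i)}|\le S^i$ for $i=0,1,2,3$, and $\mathrm{Var}(\beta^\circ)\le\mathrm{Var}(\beta_1)+\eta\,\mathrm{poly}$. Under (A3), one may take*

$$M\le CL^2,\qquad\int k^\circ\le\alpha,\qquad k_{u+1}\le(1-c\eta)k_u\ \text{ with }c=1/(CL).$$

*Proof.* The Lévy process associated with (6) has generator

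$$\mathcal AF(b)=\frac v2F''(b)+\int_0^\infty D(x)\frac{k(x)}x\,dx,\qquad D(x)=F(b+x)+F(b-x)-2F(b).$$

For independent Lévy processes $U$ and $U'$, differentiating $EF(U_t+U'_{1-t})$ in $t$ shows that $|EF(U_1)-EF(U'_1)|\le\sup|(\mathcal A-\mathcal A')F|$. So it suffices to compare generators.

Suppose (A2) holds. In Theorem 3 it holds with $r=1$ and $w=\tau$. Averaging the negative logarithm of (6) over $0\le\omega\le1/M$ gives, once $w/M$ is small,

$$\frac v{M^2}+\int_0^\infty\min(1,x^2/M^2)\frac{k(x)}x\,dx\le CE\min(1,\beta_1^2/M^2)\le C(w/M)^r.$$

Since $|D|\le4$, setting $k=0$ on $[M,\infty)$ costs at most $\delta_1/2$ for some $M\le\mathrm{poly}$.

Next remove the Gaussian part, and replace $k$ on $(0,\eta_0)$ by the constant

$$\eta_0^{-2}\Big\{v+2\int_0^{\eta_0}xk(x)\,dx\Big\}\ge k(\eta_0).$$

This preserves monotonicity and the variance. Since $|D(x)/x^2-F''(b)|\le S^3x$, it costs at most $CS^3M^2\eta_0$. This is at most $\delta_1/2$ for some $\eta_0\ge1/\mathrm{poly}$. The resulting function is $k^\circ$.

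Under (A3), instead restrict $\rho$ to $(0,B]$. Since $|D(x)|\le S^2x^2$, this costs at most $S^2\int_{t>B}t^2\rho(dt)\le CS^2e^{-B/2}$. Then set $k=0$ on $[M,\infty)$, which costs at most $Ce^{-M/B}$ for $M\ge B$. Take $B=CL$ and $M=CBL$. The result satisfies $k^\circ\le\alpha$, $\int k^\circ\le\int t\rho(dt)\le\alpha$ and $k^\circ(x+\eta)\le e^{-\eta/B}k^\circ(x)$. So $c=1/(2B)$ works.

In both cases, the lattice generator is the Riemann sum $\eta\sum_uk^\circ(\eta u)D(\eta u)/(\eta u)$. The function $D(x)/x$ is bounded by $2S$ and has derivative bounded by $S^2$. Since $k^\circ$ is bounded and monotone, the sum has error $\eta\,\mathrm{poly}$. The same argument applies to the variance $2\int xk^\circ(x)dx$. ∎

For any Borel set $A$ and vector $y_0$, the $i$th derivative of $b\mapsto P(bx_j+y_0+\varepsilon\in A)$ is bounded by $C\|x_j\|^i$ for $i\le3$. Replacing one coefficient at a time, Lemma 1 therefore changes the law of $Y$ by at most $Cp\delta_1+\eta\,\mathrm{poly}$ in total variation.

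Since $E|\beta^\circ|\le\mathrm{poly}$, we may delete all columns of norm below a suitable $1/\mathrm{poly}$ at a further cost $\delta_1$. None is deleted in Theorem 1. We may also assume $k_1>0$, since otherwise the lattice coefficients vanish.

Lemmas 3 and 4 concern the lattice model, with column norms between $1/\mathrm{poly}$ and $\mathrm{poly}$. Put $\bar k=\eta\sum_uk_u\le\int k^\circ$. The Poisson moment generating function, the identity $s_j=-E(z_j^T\varepsilon\mid Y)$ and Jensen's inequality give

$$Ee^{t\mu_j}\le Ee^{t\theta_j}\le e^{2t\bar k}\quad(0\le t\le1/M),\qquad Ee^{ts_j}\le e^{t^2\|z_j\|^2/2}\quad(t\in\mathbb R).\tag{11}$$

Thus fixed moments of $\mu_j$, $s_j$ and $\|Y\|$ are $\mathrm{poly}$, and $P(\mu_j>H)\le\eta^2$ for $H=1+2\bar k+2M\ell\le\mathrm{poly}$.

The next lemma is the monotonicity described in Section 3.1.

**Lemma 2.** *Suppose $k_{u+1}\le(1-c\eta)k_u$ for all $u$, where $0\le c\eta\le1$. For all positive sequences $f_0,\dots,f_I$ and $q_0,\dots,q_I$,*

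$$\sum_{i=1}^If_i\{\mathcal M_i(q)-\mathcal M_i(f)\}\{\mathcal S_i(q)-\mathcal S_i(f)\}\le-c\sum_{i=1}^If_iK\{\mathcal M_i(f),\mathcal M_i(q)\}.$$

*Proof.* Let $G(x)=e^x-1-x$ and $g_{l,u}=\log(q_l/f_l)-\log(q_{l+u}/f_{l+u})$. For $i=l+u$, we have

$$f_i\Big(\frac{q_l}{q_i}-\frac{f_l}{f_i}\Big)=f_lG'(g_{l,u}),\qquad\eta\{\mathcal S_i(q)-\mathcal S_i(f)\}=g_{l,u-1}-g_{l,u}.$$

Hence the left side of the claim equals

$$\sum_{l=0}^{I-1}f_l\sum_{u=1}^{I-l}k_uG'(g_{l,u})(g_{l,u-1}-g_{l,u}),$$

which by convexity of $G$ is at most

$$\sum_{l=0}^{I-1}f_l\sum_{u=1}^{I-l}k_u\{G(g_{l,u-1})-G(g_{l,u})\}.$$

Now sum by parts, using $G\ge0$ and $G(g_{l,0})=0$. The coefficient of $G(g_{l,u})$ is $k_{u+1}-k_u$ for $u<I-l$, and $-k_u$ for $u=I-l$. Both are at most $-c\eta k_u$. We obtain the upper bound

$$-c\sum_{l,u}\eta k_uf_lG(g_{l,u})=-c\sum_{i=1}^If_i\sum_{u=1}^iK\Big(\eta k_u\frac{f_{i-u}}{f_i},\ \eta k_u\frac{q_{i-u}}{q_i}\Big),$$

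where terms with $k_u=0$ are omitted. The log-sum inequality, applied to the inner sum, finishes the proof. ∎

**Lemma 3.** *Fix a column $z$, with posterior mean $\mu$ and score $s$. Let $c\in[0,1]$ be as in Lemma 2. Suppose $0<m\le H$, $\lambda\le1$, $\lambda\|z\|\le1$ and $\lambda|\zeta|\le1$. The output of the line step satisfies*

$$(1+c\lambda)\,EK(\mu,m')\le EK\{\mu,me^{\lambda(s-\zeta)}\}+\eta\,\mathrm{poly}.$$

*Proof.* Define

$$s^\eta(y)=\frac1\eta\log\frac{f(y)}{f(y-\eta z)},\qquad b=me^{\lambda(s^\eta-\zeta)}.$$

On one line, put $f_i=f(y_i)$ and $b_i=b(y_i)$. Equation (9) says that

$$\log\{\mathcal M_i(q)/b_i\}=\lambda\{\mathcal S_i(q)-\mathcal S_i(f)\}.$$

Apply the identity $K(x,y)+K(y,b)-K(x,b)=(y-x)\log(y/b)$ with $x=\mathcal M_i(f)$ and $y=\mathcal M_i(q)$. Lemma 2 then gives

$$(1+c\lambda)\sum_{i\ge1}f_iK\{\mathcal M_i(f),\mathcal M_i(q)\}\le\sum_{i\ge1}f_iK\{\mathcal M_i(f),b_i\}.\tag{12}$$

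By (8), $0\le\mathcal M_i(f)\le\mu(y_i)$. Equality holds on the right at central points, which have at least $M/\eta$ predecessors. At other points, convexity of $K(\cdot,b_i)$ gives $K\{\mathcal M_i(f),b_i\}\le K\{\mu(y_i),b_i\}+b_i$.

The discrete lines partition the slab. Integrating (12) over their first points with respect to Lebesgue measure, and writing $\mathcal O$ for the event that $Y$ is not central, we obtain

$$(1+c\lambda)EK(\mu,m')\le EK(\mu,b)+E[\{b+2K(\mu,1)\}1_{\mathcal O}].\tag{13}$$

It remains to replace $s^\eta$ by $s$. With $V=\eta z^T\varepsilon$, we have $f(Y-\eta z)/f(Y)=e^{-\eta^2\|z\|^2/2}E(e^V\mid Y)$. Therefore

$$s^\eta-s=\frac{\eta\|z\|^2}2-\frac{\log E(e^V\mid Y)-E(V\mid Y)}\eta.$$

The last numerator lies between $0$ and $E(e^V-1-V\mid Y)$. Thus $s^\eta-s\le\eta\|z\|^2/2$ everywhere, and its $L^2$ norm is at most $C\eta\|z\|^2$.

By (11), both $b$ and $b^*=me^{\lambda(s-\zeta)}$ have second moment $\mathrm{poly}$. Hence

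$$EK(\mu,b)-EK(\mu,b^*)=E\big[b^*\{e^{\lambda(s^\eta-s)}-1\}-\lambda\mu(s^\eta-s)\big]\le\eta\,\mathrm{poly}.$$

Finally, $P(\mathcal O)\le\eta^2\mathrm{poly}$ by Chebyshev's inequality. By Cauchy-Schwarz, the last term of (13) is at most $\eta\,\mathrm{poly}$. ∎

**Lemma 4.** *Fix $j\le p$ and $1\le\gamma\le\mathrm{poly}$. Let $\hat\beta_j=\mu_j-\mu_{p+j}$ and $h^*=\hat\beta_j-\gamma s_j$. From any function $h$, one can construct a function $\mathcal D_jh$, bounded by $H$, such that*

$$E(\mathcal D_jh-\hat\beta_j)^2\le E(h-h^*)^2+\sqrt\eta\,\mathrm{poly}.$$

*One evaluation of $\mathcal D_jh$ uses at most $3\eta^{-2}$ evaluations of $h$ and $\eta^{-C}$ other operations.*

*Proof.* By (11), $P(|h^*|>H')\le C\eta^2$ for some $H'\le\mathrm{poly}$. Clip $h$ to $[-H',H']$. This increases $E(h-h^*)^2$ by at most $4E\{(h^*)^21(|h^*|>H')\}\le\eta\,\mathrm{poly}$.

Take $\lambda=\sqrt\eta$ and start with $m_+=m_-=1$. Repeat the following $\lceil1/\eta\rceil$ times. Put $b=m_+-m_-$ and $\zeta=(b-h)/\gamma$. Apply the line step to $(m_+,\zeta)$ in direction $x_j$, and to $(m_-,-\zeta)$ in direction $-x_j$. Clip both outputs at $H$.

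Let $\mathcal D_jh$ be the average of the functions $b$. All repetitions take place on the same line, which gives the stated cost.

Consider $\Psi=EK(\mu_j,m_+)+EK(\mu_{p+j},m_-)$, which is initially $\mathrm{poly}$. Clipping at $H$ can increase $K(\mu,m)$ only when $\mu>H$, and then by at most $K(\mu,H)$. So it adds at most $\eta\,\mathrm{poly}$ to $\Psi$. Put

$$g=\lambda(s_j-\zeta)=\frac\lambda\gamma\{(h-h^*)-(b-\hat\beta_j)\}.$$

Since $|\zeta|\le\mathrm{poly}$, we have $\lambda|\zeta|\le1$, and (11) gives $E(g^2e^{|g|})\le\eta\,\mathrm{poly}$. By Lemma 3 with $c=0$ and by (10), one repetition changes $\Psi$ by at most

$$E\{g(b-\hat\beta_j)\}+\eta\,\mathrm{poly}\le\frac\lambda{2\gamma}\{E(h-h^*)^2-E(b-\hat\beta_j)^2\}+\eta\,\mathrm{poly}.$$

Sum over the repetitions, use $\Psi\ge0$, and apply Jensen's inequality to the average. ∎

**Lemma 5.**

*(a) There is an integer $J\le\mathrm{poly}$ with the following property. Suppose that, for each $t\in\{1/J,\dots,1\}$, a bounded estimate of the posterior mean in the lattice model with design $\sqrt tX$ is available, with mean squared error at most $\sqrt\eta\,\mathrm{poly}$. Then the first bound in (3) is achieved using at most $J$ evaluations of these estimates.*

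*(b) Suppose that the first bound in (3) is achieved with accuracy $\delta'=\delta/(9p^2)$ for each design $[x_{j+1},\dots,x_p]$. Then the second bound is achieved with accuracy $\delta$, using $\mathrm{poly}$ evaluations of these likelihood estimates.*

*Proof.* (a) In the lattice model, let $Y_t=tX\beta+W_t$ for $0\le t\le1$, where $W$ is a standard Brownian motion. Call its law $P$. The variable $Y_t/\sqrt t$ follows the model with design $\sqrt tX$, and $Y_t$ is sufficient for the path up to time $t$. Hence $F_t=E(X\beta\mid Y_t)$ is a martingale with $F_0=0$, and it is the drift of $Y$ in its own filtration.

Let $\hat F_l$ be the estimate of $F_{l/J}$, with $\hat F_0=0$. Let $\hat P$ be the law of the process with drift $\hat F_l$ on $[l/J,(l+1)/J)$. By Girsanov's theorem and orthogonality of martingale increments,

$$\mathrm{KL}(P,\hat P)=\frac12\sum_{l=0}^{J-1}\int_{l/J}^{(l+1)/J}E\|F_t-\hat F_l\|^2dt\le\frac{E\|X\beta\|^2}{J}+\sqrt\eta\,\mathrm{poly}.$$

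Choose first $J$ and then $C_0$ so that this is at most $\delta^2/8$.

Given $y$, draw a Brownian bridge $(Y_t)$ from $0$ to $y$ at the grid times. With $\phi$ the $N(0,I_n)$ density, return

$$\hat f(y)=\phi(y)\exp\sum_{l=0}^{J-1}\Big\{\hat F_l^T(Y_{(l+1)/J}-Y_{l/J})-\frac{\|\hat F_l\|^2}{2J}\Big\}.$$

The exponential is the density of $\hat P$ with respect to Wiener measure. The density of $P$ is $f^\circ(Y_1)/\phi(Y_1)$, where $f^\circ$ is the lattice marginal. By Pinsker's inequality,

$$E\int|\hat f-f^\circ|=2\,\mathrm{TV}(P,\hat P)\le\delta/2.$$

Taking $\delta_1$ small enough in Lemma 1 gives $\int|f^\circ-f|\le\delta/2$. This proves (a).

(b) Return to the original prior. Choose $M'\le\mathrm{poly}$ with $P(|\beta_1|>M')\le\delta'$. Partition $[-M',M']$ into $\mathrm{poly}$ cells of length at most $\delta'/S$, and add the two tails as further cells. Let cell $i$ have prior probability $\pi_i$ and representative $b_i$.

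Consider the rounded model, in which $Y$ is generated from the representatives of the coefficients. Its joint law of $(\beta,Y)$ is within $2p\delta'$ of the original in total variation. Let $f_j$ be its marginal density when only columns $j+1,\dots,p$ are present, with $f_p=\phi$. The given estimates satisfy $E\int|\hat f_j-f_j|\le5p\delta'$.

The rounded posterior is sampled exactly as follows. Start with residual $e=y$. At step $j$, choose cell $i$ with probability proportional to $\pi_if_j(e-b_ix_j)$. Draw $\beta_j$ from the prior restricted to that cell, and subtract $b_ix_j$ from $e$. Our algorithm does the same with $\hat f_j$ in place of $f_j$.

For nonzero vectors $u$ and $u'$ with nonnegative entries,

$$\|u\|_1\,\mathrm{TV}(u/\|u\|_1,\ u'/\|u'\|_1)\le\|u-u'\|_1.\tag{14}$$

Under the exact sampler, the residual entering step $j$ has density $\sum_i\pi_if_j(e-b_ix_j)$. By (14), the average error of this step is at most $E\int|\hat f_j-f_j|$. The $p$ steps therefore contribute at most $5p^2\delta'$. Returning to the original marginal and joint laws adds at most $4p\delta'$. The total is at most $\delta$. ∎

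**Proof of Theorem 1.** Work in the lattice model, with $1\le\gamma\le\mathrm{poly}$ and $\gamma\|X\|^2\le1$. Define functions of $y$ by $b^{(0)}=0$ and

$$h^{(i)}=b^{(i)}+\gamma X^T(y-Xb^{(i)}),\qquad b_j^{(i+1)}=\mathcal D_jh_j^{(i)}.$$

By (8), the vector of targets in Lemma 4 is $h^*=\hat\beta+\gamma X^T(y-X\hat\beta)$. Consequently,

$$E\|b^{(i+1)}-\hat\beta\|^2\le E\|(I-\gamma X^TX)(b^{(i)}-\hat\beta)\|^2+\sqrt\eta\,\mathrm{poly}.\tag{15}$$

Apply this to the design $\sqrt tX$, $t\ge1/J$, with $\gamma=1/t$. The matrix in (15) then has norm $1-1/\kappa$. The initial error is $\mathrm{poly}$, so after $T=\lceil\kappa\ell\rceil$ iterations the error is at most $\sqrt\eta\,\mathrm{poly}$.

One evaluation of $b^{(i+1)}$ calls $b^{(i)}$ at no more than $3p\eta^{-2}$ points. One evaluation of $b^{(T)}$ therefore costs at most $\eta^{-CT}=\exp\{O(\kappa L^2)\}$. Lemma 5(a) gives the marginal likelihood. Deleting columns increases neither $\kappa$ nor $\|X\|$, so Lemma 5(b) gives the draws. ∎

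**Proof of Theorem 2.** Work in the lattice model, with $\bar k\le\alpha$, $M\le CL^2$ and $c=1/(CL)$. Put $\lambda=1/(C_1\kappa L^2\ell)$, where $C_1$ is a large absolute constant.

*Step 1: constraints satisfied by the posterior mean.* Given $y$, consider the following affine functions of $m\in\mathbb R^{2p}$:

$$\lambda\sum_j(z_j^Tu)^2m_j\quad(\|u\|=1),\qquad\pm\lambda z_j^T(Zm-y)\quad(j\le2p).\tag{16}$$

The entries of their gradients are bounded by $\lambda S^2\le1$. Let $\mathcal G$ be the event that $\max_j\mu_j\le H$ and that all functions in (16) are at most $1/4$ at $m=\mu$. We claim that $P(\mathcal G^c)\le\eta^2\mathrm{poly}$.

The bounds on $\mu_j$ and on the second family follow from (8) and (11). For the first family, we use the inequality

$$E\,\mathrm{tr}\exp\Big(\sum_jA_j\Big)\le\mathrm{tr}\exp\Big(\sum_j\log Ee^{A_j}\Big)$$

for independent symmetric random matrices (Tropp, 2012, Lemma 3.4). Take $A_j=t\theta_jz_jz_j^T$ with $t=1/(MS^2)$. By (11), $\log Ee^{A_j}\preceq2t\bar kz_jz_j^T$. Since $\mathrm{tr}\exp$ is convex and $\|Z\|^2=2\|X\|^2$,

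$$E\,\mathrm{tr}\exp\Big(t\sum_j\mu_jz_jz_j^T\Big)\le n\exp(4t\alpha\|X\|^2).$$

Hence, outside an event of probability $n\eta^2$,

$$\Big\|\sum_j\mu_jz_jz_j^T\Big\|\le4\alpha\|X\|^2+2MS^2\ell\le\frac1{4\lambda}.$$

This proves the claim.

*Step 2: correcting an iterate.* Given $y$ and a positive vector $m$, we compute $(\tilde m,\zeta)$ as follows. First clip $m$ at $H$. While some function in (16) exceeds $1/2$, take its gradient $\nu$ and replace each $m_j$ by $\min(H,m_je^{-\chi\nu_j})$, where $\chi=1/(16pH)$. A violated constraint of the first kind can be found by symmetric Gaussian elimination.

If the loop stops within $J'=\lceil48pH^2/\chi\rceil$ updates, call the result $\tilde m$ and put $\zeta=Z^T(Z\tilde m-y)$. Otherwise put $\tilde m_j=1$ and $\zeta_j=0$ for all $j$. In both cases, $0<\tilde m_j\le H$ and $\lambda|\zeta_j|\le1/2$.

Let $g=\lambda(s-\zeta)$. With products taken coordinatewise and $m$ the original input, we claim that

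$$K(\mu,\tilde me^g)\le K(\mu,m)\quad\text{on }\mathcal G.\tag{17}$$

On $\mathcal G$, clipping never increases $K(\mu,\cdot)$. At each update, $\nu^T(m-\mu)\ge1/4$. By (10), the divergence then decreases by at least $\chi/4-2pH\chi^2=\chi/8$.

If the loop does not stop, the original divergence was therefore at least $6pH^2$. This exceeds $K(\mu,e^{\lambda s})$, because $\mu_j\le H$ and $\lambda|s_j|\le1/4$.

If the loop stops, then $g=\lambda Z^TZ(\mu-\tilde m)$ and $|g_j|\le3/4$. By (10) and the first family of constraints,

$$K(\mu,\tilde me^g)-K(\mu,\tilde m)\le-\lambda\|Z(\tilde m-\mu)\|^2+\sum_j\tilde m_jg_j^2\le-\frac\lambda2\|Z(\tilde m-\mu)\|^2.$$

This proves (17).

Off $\mathcal G$, we still have $\min(m_j,1)e^{-J'}\le\tilde m_j\le H$. Therefore

$$K(\mu_j,\tilde m_je^{g_j})\le K(\mu_j,m_j)+K(\mu_j,1)+\mu_j(J'+|g_j|)+He^{|g_j|}.$$

The last three terms have second moment $\mathrm{poly}$. By Step 1 and Cauchy-Schwarz, for every positive function $m(\cdot)$,

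$$EK(\mu,\tilde me^g)\le EK(\mu,m)+\eta\,\mathrm{poly}.\tag{18}$$

*Step 3: contraction.* Start with $m_j^{(0)}=1$. Obtain $m^{(i+1)}$ by correcting $m^{(i)}$ as in Step 2 and applying the line step to each pair $(\tilde m_j,\zeta_j)$. Lemma 3 and (18) give

$$(1+c\lambda)\,EK(\mu,m^{(i+1)})\le EK(\mu,m^{(i)})+\eta\,\mathrm{poly}.$$

After $T=\lceil2\ell/(c\lambda)\rceil=O(\kappa L^5)$ iterations, the expected divergence is at most $\eta\,\mathrm{poly}$.

Clip the result at $H$. We have $K(x,y)\ge(\sqrt x-\sqrt y)^2$ and $P(\mu_j>H)\le\eta^2$. So the clipped vector estimates $\mu$, and hence gives an estimate of $\hat\beta$, with mean squared error at most $\eta\,\mathrm{poly}$. One evaluation costs at most $\eta^{-CT}=\exp\{O(\kappa L^6)\}$.

Neither multiplying $X$ by $\sqrt t\le1$ nor deleting columns increases $\kappa$. Lemma 5 completes the proof. ∎

**Proof of Theorem 3.** In the lattice model, use (15) with $\gamma=1$. Its derivation did not require full rank. Since $(I-X^TX)^2\preceq I-X^TX$,

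$$E\|X(b^{(i)}-\hat\beta)\|^2\le E\|b^{(i)}-\hat\beta\|^2-E\|b^{(i+1)}-\hat\beta\|^2+\sqrt\eta\,\mathrm{poly}.$$

Let $\bar b$ be the average of $b^{(0)},\dots,b^{(T-1)}$, which can be evaluated at cost $N^{CT}$. Telescoping, Jensen's inequality and the variance bound in Lemma 1 give

$$E\|X(\bar b-\hat\beta)\|^2\le p\tau^2/T+\sqrt\eta\,\mathrm{poly}.\tag{19}$$

We now return to the original prior. The prediction risk of fitted values $Y-G(Y)$ is $\mathcal R(G)=E\|\varepsilon-G(Y)\|^2$. Write $\mathcal R^\circ$ for the same risk in the lattice model.

Let $\mathcal B$ be the centered ball of radius $R$, where $R^2=Cn^2/\delta$. Projecting $G$ onto $\mathcal B$ increases either risk by at most $4E\{\|\varepsilon\|^21(\|\varepsilon\|>R)\}\le\delta/5$.

If $G$ takes values in $\mathcal B$, differentiating the Gaussian density shows that the $i$th derivative of

$$b\mapsto E\|\varepsilon-G(bx_j+y_0+\varepsilon)\|^2$$

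is bounded by $CR^2\|x_j\|^i$ for $i=0,1,2,3$. Apply Lemma 1 and the deletion of small columns with $\delta_1\le\delta/(CpR^2)$. This gives $|\mathcal R(G)-\mathcal R^\circ(G)|\le\delta/5$, uniformly over such $G$. In particular, $\inf\mathcal R^\circ\le\inf\mathcal R+2\delta/5$.

Let $\hat G$ be the projection of the residual $y-X\bar b$ onto $\mathcal B$, with $\bar b_j=0$ for deleted columns. Choose $C_0$ so that the last term of (19) is at most $\delta/5$. Then

$$\mathcal R(\hat G)\le\inf\mathcal R^\circ+p\tau^2/T+3\delta/5\le\inf\mathcal R+p\tau^2/T+\delta.$$

Finally, let $X\tilde\beta$ be the projection of $Y-\hat G(Y)$ onto the column space of $X$. This cannot increase the loss. Undoing the normalization proves the theorem. ∎

**Proof of Corollary 1.** The DL variance is $\tau^2=8a(1+a)w_0^2$, and $\vartheta=p\tau^2/\sigma^2$. With $w=4w_0$, it follows that $w^2/\sigma^2\le2\vartheta/(pa)$. Substitute this bound, $\alpha=2a$ and $\|X\|^2=nd_1$ in Theorems 2 and 3. ∎

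**Proof of Corollary 2.** Let hyperparameter value $h$ have prior probability $\pi_h$ and marginal density $f_h$. Return $\hat f=\sum_h\pi_h\hat f_h$. Choose $h$ with probability proportional to $\pi_h\hat f_h(y)$, and then run its sampler with fresh randomness.

We have $\sum_h\pi_hE\int|\hat f_h-f_h|\le\delta$. This bounds the error of $\hat f$ and, by (14), the average error in the choice of $h$. The conditional sampler adds at most $\delta$. ∎
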